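\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{mynote}{Note}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\dsp}{d_{\mathrm{sp}}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{On a Short Proof of Bhattacharya's Bounds for Invariant Subspaces of Normal Matrices, with an Application to Graph Laplacians}
\author{Claude}
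\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of Bhattacharya's perturbation bounds for invariant subspaces of normal matrices, with the same hypotheses and constants. Each bound is a sum of instances of one inequality for a single eigenvector. The dimension of the perturbed subspace is found by a compactness argument that needs neither continuity of eigenvalues nor contour integrals. We also remove a smallness hypothesis from the accompanying bound for graph Laplacians.
\end{abstract}

\tableofcontents

\section{Introduction}

Estimates for the motion of an invariant subspace differ in the spectral information they require. The $\sin\Theta$ theorem of Davis and Kahan~\cite{DK}, and its versions for normal matrices (see~\cite{Bhatia}), use a gap between the original eigenvalues and the perturbed ones. Other estimates, such as those of Stewart~\cite{Stewart} and of Yu, Wang and Samworth~\cite{YWS}, need only a gap in the original problem. Bhattacharya~\cite{B} obtained bounds of both kinds for normal matrices, with a separate residual and gap for each eigenvector. His main theorem consists of a bound using both spectra, an identification of the perturbed subspace when the spectrum is well-clustered, and a bound for that subspace using the original spectrum alone. These are Proposition~1, Lemma~7 and Proposition~2 of~\cite{B}. We reprove all three, using only the spectral theorem and elementary facts on compact and connected sets.

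The proof is simpler in two respects. First, \cite{B} compares the two spectra in the Hausdorff distance, through three lemmas on metric spaces, and reaches its different bounds by separate arguments. Here one triangle inequality replaces those lemmas, and the bounds come from summing a single estimate over different index sets.

Second, one must show that the perturbed cluster has the right number of eigenvalues. In~\cite{B} this is done by following continuous eigenvalue branches along a segment of matrices. The same counting problem arises in Ger\v{s}gorin's theorem~\cite{G}, and Li and Zhang~\cite{LZ} present three rigorous solutions. These rest, respectively, on Kato's theorem on continuous selection of eigenvalues, on uniform continuity of the spectrum in the matching distance, and on the argument principle. We need none of these tools. We use only that the \emph{coefficients} of a polynomial are continuous functions of its \emph{roots}, which is evident on multiplying out.

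Several ingredients are borrowed. The segment of matrices goes back to~\cite{G}, and the inclusion of eigenvalues in discs is due to Bauer and Fike~\cite{BF}. The splitting of the residual in \eqref{eq:key} is the one used in~\cite{B}. The statement of Lemma~\ref{lem:roots} is classical, and the idea of working with the map from roots to coefficients comes from topological proofs of root continuity such as~\cite{HM,CM}. Our contribution is the shorter route through these ingredients, each of which is proved below in the form needed.

\begin{definition}[Notations]\label{def:notation}
Let $M,\wt M\in\C^{n\times n}$ be normal, and let $N=\{1,\dots,n\}$. Fix orthonormal eigenbases, with $M\bu_j=\lambda_j\bu_j$ and $\wt M\wt\bu_{j'}=\wt\lambda_{j'}\wt\bu_{j'}$. For $S\subseteq N$, write $S^c=N\setminus S$, and let $\lambda_S$, $\bu_S$, $\wt\lambda_S$, $\wt\bu_S$ be the families indexed by $S$. Put
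\[
E=\wt M-M,\qquad \eps=\|E\|_2,\qquad r_j=\|E\bu_j\|_2 ,
\]
so that $r_j\le\eps$ and $\sum_{j\in N}r_j^2=\|E\|_F^2$. The least distance between two compact sets $A,B\subset\C$ is $\sep(A,B)$, and $\dist(z,A)=\sep(\{z\},A)$. Eigenvalues and roots are counted with algebraic multiplicity. Throughout, $J\subset N$ is fixed, with $|J|=q$ and $0<q<n$.
\end{definition}

\noindent
The paper is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:prelim} writes the subspace distance as a sum over eigenvectors and proves the counting lemma.
\item Sections~\ref{sec:elem} and~\ref{sec:part} prove the bound that uses both spectra, \textbf{Proposition~\ref{prop:both}}.
\item Section~\ref{sec:cluster} assumes $\eps<\frac12\sep(\lambda_J,\lambda_{J^c})$. \textbf{Lemma~\ref{lem:cluster}} identifies the perturbed subspace, and \textbf{Proposition~\ref{prop:one}} bounds its distance from $\spn(\bu_J)$. For instance, the orthogonal projections $P,\wt P$ onto the two subspaces satisfy
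\[
\|(P-\wt P)\bu_j\|_2\le\frac{\|E\bu_j\|_2}{\dist(\lambda_j,\lambda_{J^c})-\eps}\qquad(j\in J).
\]
\item Section~\ref{sec:graph}, which is not needed for the main theorem, treats the graph problem of~\cite{B}.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{The Subspace Metric as a Sum over Eigenvectors}

\begin{definition}[Subspace Distance]\label{def:dist}
Given $\wt J\subset N$ with $|\wt J|=q$, let $P$ and $\wt P$ be the orthogonal projections onto $\spn(\bu_J)$ and $\spn(\wt\bu_{\wt J})$. The distance used in~\cite{B} is
\[
d=\dsp\bigl(\spn(\bu_J),\spn(\wt\bu_{\wt J})\bigr)=\frac{1}{\sqrt{2q}}\,\|P-\wt P\|_F .
\]
For $j\in N$ we set $s_j=\|(P-\wt P)\bu_j\|_2^2$. We say that $j$ and $j'$ are on the \emph{same side} if $(j,j')$ lies in $J\times\wt J$ or in $J^c\times\wt J^c$, and on \emph{opposite sides} otherwise.
\end{definition}

Since $P\bu_j$ is $\bu_j$ for $j\in J$ and zero for $j\in J^c$,
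\begin{equation}\label{eq:s}
s_j=\begin{cases}\|(I-\wt P)\bu_j\|_2^2,& j\in J,\\ \|\wt P\bu_j\|_2^2,& j\in J^c,\end{cases}
\qquad\text{that is,}\qquad
s_j=\sum_{j'\text{ opposite to }j}|\wt\bu_{j'}^\dagger\bu_j|^2 .
\end{equation}

\begin{lemma}\label{lem:sums}
$\displaystyle q\,d^2=\frac12\sum_{j\in N}s_j=\sum_{j\in J}s_j=\sum_{j\in J^c}s_j$.
\end{lemma}

\begin{proof}
The first equality is the Frobenius norm computed in the basis $\bu_N$. The sums over $J$ and $J^c$ agree because
\[
q=\tr\wt P=\sum_{j\in N}\|\wt P\bu_j\|_2^2=\sum_{j\in J}(1-s_j)+\sum_{j\in J^c}s_j . \qedhere
\]
\end{proof}

\subsection{A Result on Roots in Disjoint Sets}

\begin{lemma}\label{lem:roots}
Let $A,B\subset\C$ be disjoint compact sets. Let $p_t$, $t\in[0,1]$, be monic polynomials of degree $n$, with coefficients continuous in $t$ and all roots in $A\cup B$. Then $p_0$ and $p_1$ have the same number of roots in $A$.
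\end{lemma}

\begin{proof}
Identify a monic polynomial with its coefficient vector in $\C^n$. For $m=0,\dots,n$, let $K_m$ be the image of $A^m\times B^{n-m}$ under the continuous map $(z_1,\dots,z_n)\mapsto\prod_i(z-z_i)$. These sets are compact. They are pairwise disjoint, since a member of $K_m$ has exactly $m$ roots in $A$. The connected set $\{p_t: t\in[0,1]\}$ lies in their union, and therefore in one of them.
\end{proof}

\section{Proofs of the Perturbation Bounds}

\subsection{An Elementary Identity for Residuals}\label{sec:elem}

If $T$ is normal, with eigenvalues $\nu_k$ and orthonormal eigenvectors $\bv_k$, then expansion in this basis gives
\begin{equation}\label{eq:parseval}
\|(T-zI)\bx\|_2^2=\sum_{k\in N}|\nu_k-z|^2\,|\bv_k^\dagger\bx|^2\qquad(z\in\C,\ \bx\in\C^n).
\end{equation}
In particular, let $F$ be any matrix, and let $z$ be an eigenvalue of $T+F$ with unit eigenvector $\bx$. Then $(T-zI)\bx=-F\bx$, and \eqref{eq:parseval} yields the Bauer--Fike inclusion
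\begin{equation}\label{eq:BF}
\dist(z,\nu_N)\le\|F\|_2 .
\end{equation}

\subsection{Bounds for Partitioned Spectra}\label{sec:part}

Let $\wt J\subset N$ be any set of size $q$. For $j\in N$, let $a_j$ be the minimum of $|\wt\lambda_{j'}-\lambda_j|$ over the $j'$ on the same side as $j$, and let $b_j$ be the minimum over the opposite side. Thus, for $j\in J$, we have $a_j=\dist(\lambda_j,\wt\lambda_{\wt J})$ and $b_j=\dist(\lambda_j,\wt\lambda_{\wt J^c})$.

\begin{prop}[{\cite[Proposition 1]{B}}]\label{prop:both}
Let $S$ be $J$ or $J^c$. For any $\kappa_j\in[0,1]$ with $\kappa_ja_j^2<b_j^2$ $(j\in S)$,
\[
\dsp\bigl(\spn(\bu_J),\spn(\wt\bu_{\wt J})\bigr)\le\sqrt{\frac1q\sum_{j\in S}\frac{r_j^2-\kappa_ja_j^2}{b_j^2-\kappa_ja_j^2}} .
\]
The right side is least when $\kappa_j=0$ for $r_j\ge b_j$, and $\kappa_j=1$ for $r_j<b_j$.
\end{prop}

\begin{proof}
Apply \eqref{eq:parseval} to $E\bu_j=(\wt M-\lambda_jI)\bu_j$. By \eqref{eq:s}, the weights $|\wt\bu_{j'}^\dagger\bu_j|^2$ add up to $s_j$ on the side opposite to $j$, and so to $1-s_j$ on the same side. Hence
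\begin{equation}\label{eq:key}
r_j^2\ \ge\ a_j^2(1-s_j)+b_j^2s_j\qquad(j\in N).
\end{equation}
This remains true with $\kappa_ja_j^2$ in place of $a_j^2$. Solving for $s_j$ and summing over $S$ gives the bound, by Lemma~\ref{lem:sums}.

The $j$-th term equals $1+(r_j^2-b_j^2)/(b_j^2-\kappa_ja_j^2)$. It is nondecreasing in $\kappa_j$ if $r_j\ge b_j$, and nonincreasing if $r_j<b_j$. In the second case \eqref{eq:key} forces $a_j<b_j$, so $\kappa_j=1$ is allowed.
\end{proof}

The variants of the $\sin\Theta$ theorem in~\cite{B} follow from \eqref{eq:key} as well. We record them with denominators cleared; they are not used later.

\begin{cor}[{\cite[Corollaries 4 and 5]{B}}]
For $S\in\{J,J^c\}$, let $\alpha_S=\max_{j\in S}a_j$, $\beta_S=\min_{j\in S}b_j$ and $\kappa_S\in[0,1]$. Then
\begin{equation}\label{eq:uniform}
(\beta_S^2-\kappa_S\alpha_S^2)\,q\,d^2\le\sum_{j\in S}(r_j^2-\kappa_Sa_j^2).
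\end{equation}
Consequently,
\[
(\beta_J^2+\beta_{J^c}^2)\,q\,d^2\le\|E\|_F^2\le n\eps^2
\qquad\text{and}\qquad
\max(\beta_J,\beta_{J^c})^2\,q\,d^2\le\min(q,n-q)\,\eps^2 .
\]
\end{cor}

\begin{proof}
By \eqref{eq:key}, $(\beta_S^2-\kappa_S\alpha_S^2)s_j\le r_j^2-\kappa_Sa_j^2$ for $j\in S$, and summing gives \eqref{eq:uniform}. Now take $\kappa_S=0$. Adding the two cases gives the first consequence. Each case also gives $\beta_S^2\,q\,d^2\le|S|\eps^2$. Exchanging $(M,J)$ with $(\wt M,\wt J)$ swaps $\beta_J$ and $\beta_{J^c}$ and preserves $d$ and $\eps$, which gives the second.
\end{proof}

Corollary~4 of~\cite{B} consists of the two cases of \eqref{eq:uniform} and their sum. The prefactor $1/q$ in its first part should read $1/\sqrt q$, as the proof given there also shows.

\subsection{Bounds for a Well-clustered Spectrum}\label{sec:cluster}

Put $\delta=\sep(\lambda_J,\lambda_{J^c})$, and define
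\begin{gather*}
\wh J=\{j'\in N:\ \dist(\wt\lambda_{j'},\lambda_J)=\dist(\wt\lambda_{j'},\lambda_N)\},\\
A=\{z:\dist(z,\lambda_J)\le\eps\},\qquad B=\{z:\dist(z,\lambda_{J^c})\le\eps\}.
\end{gather*}

\begin{lemma}[{\cite[Lemma 7]{B}}]\label{lem:cluster}
If $\eps<\delta/2$, then $\wt\lambda_{\wh J}\subset A$, $\wt\lambda_{\wh J^c}\subset B$ and $|\wh J|=q$. In particular, $\sep(\wt\lambda_{\wh J},\wt\lambda_{\wh J^c})\ge\delta-2\eps$.
\end{lemma}

\begin{proof}
The compact sets $A$ and $B$ satisfy $\sep(A,B)\ge\delta-2\eps>0$. By \eqref{eq:BF}, their union contains all eigenvalues of $M+tE$ for $t\in[0,1]$. Points of $A$ are strictly closer to $\lambda_J$ than to $\lambda_{J^c}$, and the reverse holds in $B$. So $\wh J$ indexes exactly the eigenvalues of $\wt M$ in $A$, and the others lie in $B$. Since $M$ has $q$ eigenvalues in $A$, Lemma~\ref{lem:roots} with $p_t(z)=\det(zI-M-tE)$ gives $|\wh J|=q$.
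\end{proof}

We may therefore take $\wt J=\wh J$ in Definition~\ref{def:dist}. Let $g_j=\dist(\lambda_j,\lambda_{J^c})$ for $j\in J$, and $g_j=\dist(\lambda_j,\lambda_J)$ for $j\in J^c$.

\begin{prop}[{\cite[Proposition 2]{B}}]\label{prop:one}
If $\eps<\delta/2$, then $d=\dsp\bigl(\spn(\bu_J),\spn(\wt\bu_{\wh J})\bigr)$ satisfies
\begin{enumerate}
\item $\displaystyle d\ \le\ \frac1{\sqrt q}\,\min_{S\in\{J,J^c\}}\sqrt{\sum_{j\in S}\Bigl(\frac{r_j}{g_j-\eps}\Bigr)^2}\ \le\ \min\Bigl(1,\sqrt{\frac{n-q}{q}}\Bigr)\frac{\eps}{\delta-\eps}$,
\item $\displaystyle d\ \le\ \frac{\|E\|_F}{\sqrt{2q}\,(\delta-\eps)}$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:cluster} and the triangle inequality, $b_j\ge g_j-\eps\ge\delta-\eps>0$. Hence \eqref{eq:key} gives
\[
s_j\le\Bigl(\frac{r_j}{g_j-\eps}\Bigr)^2\le\frac{r_j^2}{(\delta-\eps)^2}\qquad(j\in N).
\]
Now apply Lemma~\ref{lem:sums}. Summing over $J$ or $J^c$, with $r_j\le\eps$, gives part~1. Summing over $N$ gives part~2.
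\end{proof}

\begin{mynote}
Lemma~7 of~\cite{B} also describes the partition as ``separation-preserving''. The properties covered by that term were not needed above, but they follow at once. Let $h=d_H(\lambda_N,\wt\lambda_N)$ be the Hausdorff distance between the spectra. Using \eqref{eq:BF} in both directions gives $h\le\eps<\delta/2$. Eigenvalues of $M$ and $\wt M$ on opposite sides are at least $\delta-\eps>h$ apart. So, for an eigenvalue of either matrix, every nearest eigenvalue of the other is on the same side. It follows that
\[
h=\max\bigl(d_H(\lambda_J,\wt\lambda_{\wh J}),\,d_H(\lambda_{J^c},\wt\lambda_{\wh J^c})\bigr),
\qquad\text{and hence}\qquad
\sep(\wt\lambda_{\wh J},\wt\lambda_{\wh J^c})\ge\delta-2h .
\]
The last inequality of Lemma~\ref{lem:cluster} is printed as strict in~\cite{B}, but equality holds when $\wt M=M$.
\end{mynote}

\section{Application to the Null-space of a Graph Laplacian}\label{sec:graph}

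Let $G$ be an undirected graph with positive edge weights and $n$ vertices, whose connected components have vertex sets $V_1,\dots,V_q$, where $q<n$. Form $\wt G$ by adding edges of positive weight between components. Let $M$ and $\wt M$ be the Laplacians of $G$ and $\wt G$, with eigenvalues in increasing order, and take $J=\wt J=\{1,\dots,q\}$. Then $\lambda_1=\dots=\lambda_q=0<\lambda_{q+1}$, and for $j\in J$ we may take $\bu_j$ to be the normalized indicator vector of $V_j$.

For a vertex $v$, let $e_j(v)$ be the total weight of the edges of $\wt G$ at $v$ that have exactly one end in $V_j$. The \emph{coupling} of the $j$-th component, as defined in~\cite{B}, is $\mathcal{CP}_j=|V_j|^{-1}\sum_v e_j(v)^2$.

\begin{prop}
Whatever the weights of the added edges,
\[
\dsp\bigl(\spn(\bu_J),\spn(\wt\bu_{\wt J})\bigr)\ \le\ \frac1{\wt\lambda_{q+1}}\sqrt{\frac1q\sum_{j=1}^q\mathcal{CP}_j}\ \le\ \frac1{\lambda_{q+1}}\sqrt{\frac1q\sum_{j=1}^q\mathcal{CP}_j}.
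\]
\end{prop}

\begin{proof}
The matrix $E$ is the Laplacian of the added edges. For $j\in J$, the entry of $E\bu_j$ at $v$ is therefore $\pm e_j(v)/\sqrt{|V_j|}$, so $r_j^2=\mathcal{CP}_j$. Also $E$ is positive semidefinite, so the min-max principle gives $\wt\lambda_{q+1}\ge\lambda_{q+1}>0$. Apply Proposition~\ref{prop:both} with $S=J$, $\kappa_j=0$ and $b_j=\wt\lambda_{q+1}$.
\end{proof}

The first inequality is Proposition~3 of~\cite{B}. Proposition~4 there has the smaller denominator $\lambda_{q+1}-2\Delta$ and assumes $\Delta<\lambda_{q+1}/4$, where $\Delta$ is the largest total weight of added edges at a vertex. The second inequality shows that this bound holds without the subtraction and without the assumption.

\end{document}
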